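\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\He}{\mathbb H}
\newcommand{\MI}{\mathbb I}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}

\begin{document}

\title{Time-Shifted Polar Coding Achieves the\\ Random Binning Bounds of Acyclic Networks\\ with Polynomial Block Length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Time shifts are shown to convert random binning schemes for finite-alphabet memoryless acyclic networks into polar codes. Every node may jointly encode and jointly decode several codewords, and no degradedness is assumed. If the binning inequalities hold with slack $\delta$, then every block length $n\ge C\delta^{-\mu}$ admits a code with error probability at most $2^{-n^\beta}$ and complexity $O(n\operatorname{polylog}n)$. The constant $C$ depends on the network and the scheme, but the exponents $\mu$ and $\beta$ are absolute. The same guarantee is proved for multicast noisy network coding and for distributed decode-forward over finite-alphabet relay networks, when every cut has slack $\delta$ per node.
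\end{abstract}

\section{Introduction}

Many inner bounds of network information theory rely on nodes that encode or decode several codewords at once. Examples are Marton coding~\cite{Marton}, Han-Kobayashi coding~\cite{HK}, noisy network coding~\cite{NNC}, and distributed decode-forward~\cite{DDF}. Such arguments have been unified by random binning~\cite{YAG} and by a general acyclic network model~\cite{LC}. Their codes are impractical: even as inner codes of a concatenated scheme, they have a complexity that is exponential in $1/\delta$ at a gap $\delta$ to the bound. For point-to-point channels, polar codes~\cite{Arikan09} make the length and the complexity polynomial in $1/\delta$~\cite{GX,HAU}. We ask whether this is possible for networks in general.

Polar codes have mostly been adapted to one network at a time, see, e.g.,~\cite{KU,Goela,Mondelli,CB}, and two obstacles recur. First, successive encoding or decoding reaches only corner points. Time-sharing and rate-splitting repair this for a single terminal, but rate-splitting can fail with two receivers~\cite{SWSC}. Second, the polarized index sets of different terminals need not align, so one assumes degradedness or chains blocks. The paper~\cite{WS} overcomes both obstacles for interference networks by combining monotone chain rules~\cite{Arikan12} with an alignment step. This step is repeated for each sender and receiver, and the authors point out the resulting growth in block length. The paper~\cite{CB} develops the analogy between polar coding and random binning for a broadcast channel, and~\cite{Lego} assembles codes for several networks from point-to-point codes.

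Our starting point is the time-shifted Gelfand-Pinsker encoder of Runge and Kramer~\cite{RK}, a dual of the multi-access scheme in~\cite{Hou}. They reach the points between Marton's corner points by shifting the blocks of two receivers against each other. Their polar version requires degradedness or chaining. Related offsets appear in relaying~\cite{Sankar,YA} and in sliding-window superposition coding for two users~\cite{SWSC}.

We show that one explicit pattern of time shifts removes both obstacles at all nodes of an acyclic network simultaneously. The main result, Theorem~\ref{thm:main}, applies to every finite-alphabet binning scheme as defined in Section~\ref{sec:prelim}. Rates that satisfy its inequalities with slack $\delta$ are achieved at block length $O(\delta^{-\mu})$ with quasi-linear complexity, where $\mu$ is the same for all networks. Theorem~\ref{thm:relay} extends this to noisy network coding and distributed decode-forward with slack on all cuts. We know of no earlier codes with a polynomial gap to these two bounds for general discrete memoryless networks.

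The alignment mechanism, a staircase of polar blocks with a Reed-Solomon code across it, is due to Hassani and Urbanke~\cite{HU}. The randomized encoder follows~\cite{KU,HY}. We add two ingredients. One is a chain rule in which fixed shifts approximate every base of every entropy polymatroid. The other is a guessing argument which shows that the network can always carry the bits needed to start the staircase.

Section~\ref{sec:prelim} defines the model, and Section~\ref{sec:chain} proves the chain rule. Section~\ref{sec:polar} constructs the codes and proves the coding theorems. Section~\ref{sec:concl} lists limitations and open questions.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}

All alphabets are finite, logarithms are to base 2, and $[n]=\{1,\dots,n\}$. We write $U_\cS=(U_k:k\in\cS)$ and $r(\cS)=\sum_{k\in\cS}r_k$. Distances between distributions are in total variation. For binary $X$, the Bhattacharyya parameter satisfies $Z(X|T)^2\le\He(X|T)\le Z(X|T)$. Complexity counts arithmetic operations and random draws during encoding and decoding. The index sets and offsets that specify a code are computed beforehand.

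\subsection{Acyclic Networks}

An acyclic network~\cite{LC} has nodes $j\in[J]$. In one use of the network, called a \emph{slot}, node $j$ observes
\[
 Y_j\sim P(y_j\,|\,x_1,\dots,x_{j-1},y_1,\dots,y_{j-1})
\]
and then emits $X_j$. A code of length $n$ uses $n$ slots of the memoryless network. The nodes act in order, and node $j$ computes $X_j^n$ from $Y_j^n$, its messages, and private randomness. Sources and states are parts of the $Y_j$, and reconstructions are parts of the $X_j$.

\subsection{Achievability via Random Binning}

A \emph{binning scheme} has $K$ auxiliary variables $U_k\in\{0,1\}^a$, called \emph{streams}. Any finite alphabet can be labelled in this way. Node $j$ encodes a set $\cE_j$ of streams, where the $\cE_j$ partition $[K]$, and decodes a set $\cD_j\subseteq\cE_1\cup\dots\cup\cE_{j-1}$. The scheme specifies kernels $P(u_{\cE_j},x_j|y_j,u_{\cD_j})$. Together with the network, they define a joint distribution $P$ of all variables.

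Stream $k$ has a bin rate $r_k\ge0$ and carries an independent uniform message of rate $R_k\ge0$. The message originates at the node that encodes $k$ and is wanted by all nodes that decode $k$. For $0<\delta\le1$, the rates are \emph{$\delta$-feasible} if, for all $j$,
\begin{align}
 R(\cS)+r(\cS)&\le\He(U_\cS|Y_j,U_{\cD_j})-\delta|\cS|, &&\cS\subseteq\cE_j, \label{eq:enc}\\
 r(\cS)&\ge\He(U_\cS|Y_j,U_{\cD_j\setminus\cS})+\delta|\cS|, &&\cS\subseteq\cD_j. \label{eq:dec}
\end{align}
These are the conditions of~\cite{YAG}: \eqref{eq:enc} makes the bin indices nearly uniform, and \eqref{eq:dec} is the Slepian-Wolf condition. If some rate tuple has positive slack, then by convexity every tuple that satisfies the inequalities with $\delta=0$ is within $O(\delta)$ of a $\delta$-feasible one. Thus $\delta$ measures the gap to the bound.

For example, let one transmitter encode $U_1,U_2$ and let two receivers decode one stream each. Eliminating $r_1,r_2$ gives Marton's region. If independent senders encode $U_k=X_k$ with $r_k=\He(X_k)-R_k-\delta$, then \eqref{eq:dec} reads
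\[
 R(\cS)+2\delta|\cS|\le\MI(X_\cS;Y_j|X_{\cD_j\setminus\cS}).
\]
This describes compound multi-access channels and, with two independent streams per sender, Han-Kobayashi coding. If $U_k$ consists of a quantized source and the uniform input of a noiseless link, one obtains Berger-Tung coding. Superposition is modelled by including the cloud center in $U_k$.

Non-unique decoding is also covered, cf.~\cite{BEK}. Suppose node $j$ considers the streams in $\cA$, and
\[
 \phi(\cS)=r(\cS)-\delta|\cS|-\He(U_\cS|Y_j,U_{\cA\setminus\cS})
\]
is positive whenever $\cS\subseteq\cA$ contains a wanted stream. A minimizer $\cS^*$ of $\phi$ contains no wanted stream, since $\phi(\emptyset)=0$. The set $\cD_j=\cA\setminus\cS^*$ satisfies \eqref{eq:dec}, since $\phi(\cS^*\cup\cS)\ge\phi(\cS^*)$.

\section{A Time-Shifted Chain Rule}
\label{sec:chain}

Consider a node that handles the streams in $\cA\subseteq[K]$ with side information $T$, and let $f(\cS)=\He(U_\cS|T)$. A vector $h$ is a \emph{base} if $h(\cS)\le f(\cS)$ for all $\cS\subseteq\cA$, with equality for $\cS=\cA$.

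We recall two facts on submodular functions~\cite{Edmonds}. If $z(\cS)\le f(\cS)$ for all $\cS$, then $z\le h$ for some base $h$. Indeed, one raises coordinates until each lies in a tight set, and unions of tight sets are tight. If $z(\cS)\ge f(\cA)-f(\cA\setminus\cS)$ for all $\cS$, then $z\ge h$ for some base $h$. This is the first fact for $-z$ and the function $f(\cA\setminus\cS)-f(\cA)$.

Divide the slots into $G$ equal groups, and \emph{shift stream $k$ in group $g$ by $kg$ time units}. These shifts are common to the whole network. The node adds its own integer offset $d_k$ to stream $k$ and breaks ties by the stream index. In group $g$ it thus handles the streams in increasing order of the distinct integers
\begin{equation}
 \pi_k(g)=K(kg+d_k)+k. \label{eq:pos}
\end{equation}
Let $\cA_k(g)=\{l\in\cA:\pi_l(g)<\pi_k(g)\}$.

\begin{thm}
\label{thm:chain}
For every distribution of $(U_\cA,T)$ with $U_k\in\{0,1\}^a$, and every base $h$, there are integers $0\le d_k\le K^2G$ such that
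\begin{equation}
 \Big|\frac1G\sum_{g=1}^G\He(U_k|T,U_{\cA_k(g)})-h_k\Big|\le\frac{aK}{G},\quad k\in\cA. \label{eq:chain}
\end{equation}
\end{thm}

\begin{proof}
Let $e(\cS)=f(\cS)-h(\cS)$, so $e\ge0$ and $e(\emptyset)=e(\cA)=0$. For $d\in\mathbb Z^\cA$ define
\[
 \Psi(d)=\sum_{g=1}^G\sum_{\tau\in\mathbb Z}e\big(\{l\in\cA:lg+d_l\le\tau\}\big).
\]
Only finitely many terms are nonzero, and $\Psi$ is invariant under a common shift of all $d_l$. Suppose two consecutive values among the sorted $d_l$ differ by more than $KG$, and let $\cS$ be the set below this gap. Decreasing all offsets above the gap by one deletes one term $e(\cS)$ for each $g$ and keeps the other terms. Hence $\Psi$ attains its minimum over $\mathbb Z^\cA$ at some $d$ with $0\le d_l\le K^2G$.

Fix this $d$ and a stream $k$. Let $\cA^-_g$ and $\cA^+_g$ be the sets of $l\ne k$ with $lg+d_l<kg+d_k$ and $lg+d_l\le kg+d_k$, respectively. Increasing $d_k$ by one replaces $e(\cA_g^+\cup\{k\})$ by $e(\cA_g^+)$ for each $g$. Decreasing it replaces $e(\cA^-_g)$ by $e(\cA_g^-\cup\{k\})$. Neither change reduces $\Psi$, so
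\[
 \frac1G\sum_g\He(U_k|T,U_{\cA_g^+})\le h_k\le\frac1G\sum_g\He(U_k|T,U_{\cA_g^-}).
\]
The average in \eqref{eq:chain} lies between the same two bounds, because $\cA_g^-\subseteq\cA_k(g)\subseteq\cA_g^+$. For $l\ne k$, the equation $lg+d_l=kg+d_k$ has at most one solution $g$. Thus $\cA_g^-\ne\cA_g^+$ for fewer than $K$ groups, and the two bounds differ by at most $aK/G$.
\end{proof}

The shifts $kg$ depend on neither the distribution nor the base. Any number of encoders and decoders can therefore share them, and each chooses its offsets without regard to the others.

\section{Time-Shifted Coding with Polar Codes}
\label{sec:polar}

\subsection{Polar Codes}

Let $N=2^\nu$, and let $\bar X^N$ be the polar transform of a binary string $X^N$~\cite{Arikan09}. We need polarization on both sides with constants that do not depend on the source. The following lemma combines known arguments~\cite{AT,GX,HAU}.

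\begin{lem}
\label{lem:polar}
There are absolute constants $\rho>0$ and $N_0$ with the following property. Let $(X_i,T_i)$, $i\in[N]$, be i.i.d.\ with binary $X_i$, let $N\ge N_0$, and let $\epsilon=2^{-N^\rho}$. Then at most $N^{1-\rho}$ indices satisfy $\epsilon<\He(\bar X_i|\bar X^{i-1},T^N)<1-\epsilon$.
\end{lem}

\begin{proof}
The Bhattacharyya parameters equal those of a symmetric channel~\cite{HY}. Along a uniformly random index, they form a process in which, with equal probability, either $Z_{m+1}=Z_m^2$ or
\[
 Z_m\sqrt{2-Z_m^2}\le Z_{m+1}\le2Z_m-Z_m^2.
\]
Moreover, $\mathbb E\sqrt{Z_m(1-Z_m)}\le\kappa^m$ for an absolute constant $\kappa<1$~\cite{GX,HAU}.

Choose $\gamma>0$ with $\kappa^{1-\gamma}\le4^{-\gamma}$, and let $m=\lfloor\gamma\nu\rfloor$. We have $\min(Z,1-Z^2)\le4Z(1-Z)$. By Markov's inequality, after $\nu-m$ steps one of $Z$ and $1-Z^2$ is at most $4^{-m}$, except with probability $2^{1-m}$. In each remaining step, this quantity is at most squared on one branch and at most doubled on the other. Except with probability $e^{-m/8}$, there are at least $m/4$ squarings. The final value is then at most $(2^m4^{-m})^{2^{m/4}}$. The claim follows from $Z^2\le\He\le Z$.
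\end{proof}

\subsection{Coding with Start-Up Bits}

We first allow a few \emph{start-up bits} of each stream to be handed from its encoder to its decoders outside the network. All constants in this step are absolute.

\begin{thm}
\label{thm:startup}
There is an absolute constant $c$ with the following property. Consider a binning scheme with $\delta$-feasible rates, and a power of two $N\ge(2aK/\delta)^c$. There is a code of length $n_N\in[N^2,N^3]$, using shared randomness and at most $n_NN^{-1/4}$ start-up bits, such that:
\begin{enumerate}
\item Message $k$ has at least $n_N(R_k+\delta/8)$ bits.
\item The probability of any decoding error is at most $J2^{-N^{\rho/2}}$. So is the distance between the joint law of all sequences and the i.i.d.\ law $P^{n_N}$.
\item Each node uses $O(aKn_N\operatorname{polylog}N)$ operations, at most $aKn_N$ evaluations of single-letter conditional probabilities of $P$, and $n_N$ draws of $X_j$.
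\end{enumerate}
\end{thm}

\begin{proof}
Set
\begin{gather*}
 G=\lceil4aK/\delta\rceil,\quad L=aN,\quad q=\lceil\log(GL)\rceil,\\
 \Delta=(K^2G+1)L,\quad B=\Delta\lceil\sqrt N\rceil,\quad n_N=BGNq.
\end{gather*}
By taking $c$ large, we may bound any fixed power of $2aK/\delta$ by any fixed positive power of $N$. In particular, $N^2\le n_N\le N^3$.

\paragraph*{Code Construction}
Divide the slots into \emph{cells} of $N$ slots. A cell is indexed by a frame $b\in[B]$, a group $g\in[G]$, and one of $q$ copies. In each cell, apply the polar transform to each of the $a$ bit planes of $U_k^N$, and concatenate the results into a block of $L$ bits. The $i$th bits of the $q$ copies form a symbol $(k,b,g,i)$ of $\mathbb F_{2^q}$. Give this symbol the time stamp
\begin{equation}
 s=b+KkgL+i. \label{eq:stamp}
\end{equation}
The symbols of stream $k$ with stamp $s$ form the \emph{diagonal} $(k,s)$. A diagonal has at most one bit in each cell.

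Call a diagonal \emph{regular} if $\Delta<s\le B$. It then has exactly one symbol for each position $(g,i)\in[G]\times[L]$. The bits of all other diagonals are the start-up bits. Their number is
\[
 K\Delta GLq=aKn_N\Delta/B\le n_NN^{-1/4}.
\]

Assign distinct elements $\alpha_{g,i}\in\mathbb F_{2^q}$ to the positions. The syndromes of a regular diagonal $(w_{g,i})$ are $\sum_{g,i}\alpha_{g,i}^{\,\ell}w_{g,i}$ for $\ell=0,1,\dots$. Let
\[
 p_k=\lfloor r_kGN\rfloor,\qquad m_k=\lceil(R_k+\delta/4)GN\rceil.
\]
The first $p_k$ syndromes will equal fresh uniform symbols of shared randomness. The next $m_k$ will equal fresh message symbols. Since $R_k\le a$ by \eqref{eq:enc}, message $k$ has
\[
 (B-\Delta)m_kq\ge(1-N^{-1/2})(R_k+\delta/4)n_N\ge(R_k+\delta/8)n_N
\]
bits. This proves the first claim.

\paragraph*{Schedules}
Node $j$ has a decoder with $(\cA,T)=(\cD_j,Y_j)$, followed by an encoder with $(\cA,T)=(\cE_j,(Y_j,U_{\cD_j}))$. By \eqref{eq:dec}, the decoder has a base with $h_k\le r_k-\delta$. By \eqref{eq:enc}, the encoder has a base with $h_k\ge R_k+r_k+\delta$. Each takes its own offsets from Theorem~\ref{thm:chain} and handles the diagonals $(k,s)$, $k\in\cA$, in increasing order of $s+(Kd_k+k)L$. Ties are broken by $k$.

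By \eqref{eq:pos} and \eqref{eq:stamp}, the symbol $(k,b,g,i)$ is handled at time $b+\pi_k(g)L+i$. When a bit is handled, the bits of its cell that have already been handled are therefore exactly the blocks of the streams in $\cA_k(g)$ and the first $i-1$ bits of its own block. These bits and the values of $T$ in the cell form the \emph{context} of the bit.

Let $H_{k,g,i}$ be the entropy of the bit given its context under the i.i.d.\ law. The chain rule gives
\[
 \sum_{i=1}^LH_{k,g,i}=N\,\He(U_k|T,U_{\cA_k(g)}).
\]
Call the position $(g,i)$ \emph{low} if $H_{k,g,i}\le\epsilon$ and \emph{high} if $H_{k,g,i}\ge1-\epsilon$. Apply Lemma~\ref{lem:polar} to each bit plane, with $T$, $U_{\cA_k(g)}$ and the earlier planes as side information. In each group, both the number of high positions and the number of positions that are not low differ from $\sum_iH_{k,g,i}$ by at most $aN(N^{-\rho}+\epsilon)\le N\delta/4$. Sum over $g$ and use \eqref{eq:chain}, where $aK/G\le\delta/4$. For stream $k$ we find:
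\begin{itemize}
\item Its encoder has at least $GN(R_k+r_k+\delta/2)\ge p_k+m_k$ high positions. Fix $p_k+m_k$ of them as \emph{check positions}.
\item Each of its decoders has at most $GN(r_k-\delta/2)$, and hence at most $p_k$, positions that are not low.
\end{itemize}
Only the sizes of these sets will matter, so they need not align.

\paragraph*{Encoding}
In a regular diagonal, the encoder draws every bit outside the check positions from its conditional law given its context. It then chooses the symbols in the check positions so that the first $p_k+m_k$ syndromes take their prescribed values. This Vandermonde system has a unique solution. In any other diagonal, it draws all bits from their conditional laws. Finally, it draws $X_j$ in each slot from $P(x_j|u_{\cE_j},y_j,u_{\cD_j})$. Throughout, it uses the decoded values of $U_{\cD_j}$. Conditional laws given contexts of probability zero are defined arbitrarily.

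\paragraph*{Decoding}
A diagonal that is not regular is known from the start-up bits. In a regular diagonal, the decoder sets each bit in a low position to its most likely value given the decoded context. At most $p_k$ symbols remain. They are determined by the $p_k$ shared syndromes, again through a Vandermonde system. The next $m_k$ syndromes give the message symbols.

\paragraph*{Analysis}
Let $Q$ be the law of all sequences when every encoder is given the true $U_{\cD_j}$. We generate both $Q$ and $P^{n_N}$ node by node, and within a node in the order of its encoder.

Under $P^{n_N}$ the cells are independent, and $U_{\cE_j}$ depends on the earlier variables only through $(Y_j,U_{\cD_j})$. Thus the law of a bit given the entire past is its law given its context. Under $Q$ the same holds outside the check positions of regular diagonals. The prescribed syndromes of a diagonal are uniform and independent of the past and of the drawn bits. Hence its check bits are independent and uniform given the past and the drawn bits. The kernels of $Y_j$ and $X_j$ are the same under both laws.

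The distance between two sequentially generated laws is at most the sum of the distances between their kernels, averaged under either one of the laws. We average under $P^{n_N}$. By Pinsker's and Jensen's inequalities, each check bit contributes at most $\sqrt\epsilon$. So $Q$ is within $aKn_N\sqrt\epsilon$ of $P^{n_N}$.

Let $\mathcal F$ be the event that, for some decoder, a bit in a low position differs from its most likely value given its true context. The error probability of such a decision is at most the conditional entropy. Therefore
\[
 P^{n_N}(\mathcal F)\le JaKn_N\epsilon,\qquad Q(\mathcal F)\le2JaKn_N\sqrt\epsilon.
\]
Run the actual code and the system defining $Q$ with the same randomness. Outside $\mathcal F$, induction over the nodes and diagonals shows that all decoders are correct and that the two runs coincide. Both quantities in the second claim are thus at most $3JaKn_N\sqrt\epsilon\le J2^{-N^{\rho/2}}$.

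For the third claim, each bit plane of a block needs $N$ single-letter probabilities. Successive cancellation then supplies all its conditional laws with $O(N\log N)$ operations~\cite{Arikan09}. The syndromes and the Vandermonde system of a diagonal cost $O(GL\operatorname{polylog}(GL))$ field operations by fast polynomial arithmetic~\cite{GG}.
\end{proof}

\subsection{Coding without Outside Help}

The start-up bits may depend on sources and channel outputs, so they cannot simply be fixed in advance. A general network also has no obvious link that could carry them. The next proof extracts such links from the code itself.

\begin{thm}
\label{thm:main}
There are absolute constants $\mu,\beta>0$ with the following property. For every finite-alphabet acyclic network and every binning scheme there is a constant $C$ such that, for all $\delta$-feasible rates and all $n\ge C\delta^{-\mu}$, there is a code of length $n$ with message rates at least $R_k$ and complexity $Cn\operatorname{polylog}n$. With probability at least $1-2^{-n^\beta}$, all messages are decoded correctly and the empirical distribution of $(X_j,Y_j:j\in[J])$ is within $\delta$ of its law under $P$. The code uses no outside links and no shared randomness.
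\end{thm}

The statement on the empirical distribution accounts for distortion and cost constraints.

\begin{proof}
We write $C$ for constants that depend only on the network and the scheme.

\paragraph*{Links}
Fix, once and for all, one rate tuple that is $\delta_0$-feasible for some $\delta_0>0$. If there is none, there is nothing to prove. Apply Theorem~\ref{thm:startup} to this tuple, and let $\sigma$ be the number of start-up bits. For a sufficiently large fixed $N$, the error probability is at most $1/2$ and every message has more than $\sigma+1$ bits.

Now withhold the start-up bits, and let the decoders use a shared uniform guess instead. Couple this run with the original run. The guess is independent of the original run, and the two runs coincide if the guess equals the original start-up bits. All messages are therefore decoded correctly with probability at least $2^{-\sigma-1}$. Fix the guess and the shared syndromes at values for which this remains true.

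Let $k\in\cE_j\cap\cD_{j'}$. Message $k$ is uniform on more than $2^{\sigma+1}$ values, so its estimate at node $j'$ cannot be independent of it. Let the nodes draw all other messages privately. Repeating this fixed protocol on fresh slots creates a discrete memoryless channel from node $j$ to node $j'$ in which two inputs have different output laws. We restrict it to these two inputs and call it a \emph{link}. Its symmetric capacity is positive. One use takes at most $C$ slots and $C$ operations. None of this depends on $\delta$.

\paragraph*{Code Construction}
Let $N$ now be the largest power of two with $N^5\le n$. For a large absolute $\mu$, Theorem~\ref{thm:startup} applies to this $N$ and the given rates. For each pair $(j,j')$ as above, send the required start-up bits over the link with a polar code of rate half the symmetric capacity. Pad the data so that the length of this polar code lies between $N$ and $Cn_NN^{-1/4}$. Use shared randomness for its frozen bits and to dither its data. Its error probability is at most $2^{-N^{1/3}}$ once $N\ge C$~\cite{AT}.

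This respects the order of the nodes. Node $j$ first decodes its incoming links, then runs the code of Theorem~\ref{thm:startup}, and then encodes its outgoing links. The data on a link are independent of the noise in that link's slots. Unless a link fails, the nodes behave exactly as in Theorem~\ref{thm:startup}.

Repeat the combined code as often as it fits into $n$ slots, and leave the remaining slots idle. Links and idle slots together take a fraction at most $CN^{-1/4}$ of all slots.

\paragraph*{Analysis}
The rates are at least $(R_k+\delta/8)(1-CN^{-1/4})\ge R_k$ for $n\ge C\delta^{-\mu}$. Under $P^{n_N}$, Hoeffding's inequality shows that the empirical distribution is within $\delta/2$ of $P$ except with probability $Ce^{-n_N\delta^2/2}\le Ce^{-N}$. The link and idle slots change it by at most $\delta/2$. By a union bound over the repetitions, the probability of failure is at most
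\[
 Cn\big(2^{-N^{\rho/2}}+2^{-N^{1/3}}+e^{-N}\big).
\]
Since $N>n^{1/5}/2$, this is at most $2^{-n^\beta}$ for an absolute $\beta>0$ and all $n\ge C$. Finally, fix the shared randomness at a value that does not increase the probability of failure.
\end{proof}

\subsection{Relay Networks}

Consider a memoryless network $P(y_\cV|x_\cV)$ with a finite node set $\cV$. Each input may depend on the node's messages and its past outputs. Block-Markov coding over such a network unfolds into an acyclic network~\cite{ADT,LC}. However, a gap $\delta$ requires a number of blocks of order $1/\delta$, so the unfolded network is not fixed. We can still proceed because Theorem~\ref{thm:startup} is polynomial in $K$.

\emph{Noisy network coding}~\cite{NNC}. Every node has a message, and each node $z$ in a set of destinations wants the messages of all other nodes. Fix $\prod_vP(x_v)P(w_v|x_v,y_v)$, where $W_v$ is a quantized output. We require, for all destinations $z$ and all $\cS\subseteq\cV\setminus\{z\}$,
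\begin{multline}
 R(\cS)+\delta|\cS|\le\MI(X_\cS;W_{\cS^c},Y_z|X_{\cS^c})\\
 -\MI(Y_\cS;W_\cS|X_\cV,W_{\cS^c},Y_z). \label{eq:nnc}
\end{multline}

\emph{Distributed decode-forward}~\cite{DDF}. Node $0$ has one message for each other node. Fix $P(x_\cV,w_{\cV\setminus\{0\}})$, where the outputs depend on the $W_v$ only through $X_\cV$. Writing the bound of~\cite{DDF} with entropies, we require, for all $\cS\subseteq\cV\setminus\{0\}$,
\begin{equation}
 R(\cS)+\delta|\cS|\le\He(X_\cS,W_\cS)-\eta(\cS). \label{eq:ddf}
\end{equation}
In both settings, $\eta_v=\He(X_v)+\He(W_v|X_v,Y_v)$.

\begin{thm}
\label{thm:relay}
There are absolute constants $\mu,\beta>0$ with the following property. For every finite-alphabet relay network and every distribution as above there is a constant $C$ such that, if \eqref{eq:nnc} or \eqref{eq:ddf} holds in the respective setting with $0<\delta\le1$, then for all $n\ge C\delta^{-\mu}$ there is a code of length $n$ with rates at least $R_v$, error probability at most $2^{-n^\beta}$, and complexity $Cn\operatorname{polylog}n$.
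\end{thm}

\begin{proof}
We use rounds $t=0,\dots,\Theta$ and short messages, cf.~\cite{YA,HouK}. Under the target law, the rounds are i.i.d.\ with the given distribution. The streams are
\[
 U_{v,t}=\big(W_v(t-1),X_v(t)\big),\quad t\in[\Theta],
\]
with message rate $R_v$ and a bin rate $r_v$ chosen below.

A set of streams is described by node sets $\cS_1,\dots,\cS_\Theta$. Put $\cS_0=\cS_{\Theta+1}=\emptyset$, and let $\tilde\cS_i$ be the set of nodes that lie in at least $i$ of the $\cS_t$. Let $F(\cA,\cB)$ be submodular on two disjoint copies of $\cV$, with $F(\emptyset,\emptyset)=0$. Then, as in~\cite{ADT},
\begin{equation}
 \sum_{t=0}^{\Theta}F(\cS_t,\cS_{t+1})\ge\sum_{i=1}^{\Theta}F(\tilde\cS_i,\tilde\cS_i). \label{eq:uncross}
\end{equation}
To see this, repeatedly replace two incomparable arguments on the left by their union and intersection. The sum does not increase, and the multiplicity of each element is preserved. The process ends in a chain. Both copies of a node have the same multiplicity, so this is the chain on the right. Note also that each node occurs equally often among the $\cS_t$ and among the $\tilde\cS_i$.

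\paragraph*{Noisy Network Coding}
Node $v$ draws $X_v(0)$ and $W_v(\Theta)$ locally. These are the \emph{boundary data}. The unfolded node $(v,t)$ observes $X_v(t-1),Y_v(t-1)$ and encodes $U_{v,t}$ with $r_v=\eta_v-R_v-\delta/2$. A stream that no destination decodes is instead drawn locally. Thus \eqref{eq:enc} holds with slack $\delta/2$.

Destination $z$ acts after the last round. It observes its own variables of all rounds and, for now, the boundary data of all nodes. It decodes all streams with $v\ne z$. The function
\[
 F(\cA,\cB)=-\He(X_\cA,W_\cB|X_{\cA^c},W_{\cB^c},Y_z)
\]
is submodular, and the right side of \eqref{eq:nnc} equals $\eta(\cS)+F(\cS,\cS)$. Hence $r(\cS)\ge-F(\cS,\cS)+\delta|\cS|/2$, which also shows $r_v\ge0$. Since the rounds are independent, the entropy in \eqref{eq:dec} equals $-\sum_tF(\cS_t,\cS_{t+1})$. By \eqref{eq:uncross}, condition \eqref{eq:dec} holds with slack $\delta/2$.

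\paragraph*{Distributed Decode-Forward}
Node $0$ acts first and encodes all streams $U_{v,t}$, $v\ne0$, with $r_v=\eta_v+\delta/2$. It then draws its own inputs and the boundary data $X_v(0)$, which for now are handed to the nodes $v$. The unfolded node $(v,t)$ observes $X_v(t-1),Y_v(t-1)$, decodes $U_{v,t}$, and sends $X_v(t)$. Its conditional entropy is $\eta_v$, so \eqref{eq:dec} holds with slack $\delta/2$. With $F(\cA,\cB)=\He(X_\cA,W_\cB)$, the entropy in \eqref{eq:enc} equals $\sum_tF(\cS_t,\cS_{t+1})$. By \eqref{eq:uncross} and \eqref{eq:ddf}, condition \eqref{eq:enc} holds with slack $\delta/2$.

\paragraph*{Analysis}
In both cases, Theorem~\ref{thm:startup} applies with $a\le C$ and $J,K\le C\Theta$. It delivers at least $\Theta n_N(R_v+\delta/16)$ bits of message $v$. The boundary data and start-up bits together have at most $Cn_N$ bits, where $C$ does not depend on $\Theta$.

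Fix one admissible rate tuple and its slack, and take $\Theta$ and $N$ large. Then every message is longer than the boundary data and start-up bits together by more than one bit. Guessing all of these, as in the proof of Theorem~\ref{thm:main}, gives fixed protocols on the relay network that form links of positive capacity. In the first setting the links lead from each node to each other destination, and we use them after round $\Theta$. In the second they lead from node $0$ to each other node, and we use them before round $0$. Polar codes carry the boundary data and start-up bits over these links in at most $Cn_N$ channel uses.

For the given rates, the resulting code has rate at least $(R_v+\delta/16)\Theta/(\Theta+C)$. This exceeds $R_v+\delta/32$ for some $\Theta\le C/\delta$. The condition of Theorem~\ref{thm:startup} then holds for $N\ge C\delta^{-2c}$, and the total length is at most $N^4$. Each single-letter conditional probability involves only two rounds, so it costs at most $C$ operations. The complexity is therefore quasi-linear in the total length. We choose $N$, repeat the code, bound the error probability, and fix the shared randomness as in Theorem~\ref{thm:main}.
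\end{proof}

\section{Conclusions}
\label{sec:concl}

Shifting stream $k$ in group $g$ by $kg$ lets every node of an acyclic network replace joint encoding and decoding by successive operations. A second shift along the polar index reduces alignment to counting. For finite alphabets, every binning scheme of the form \eqref{eq:enc}--\eqref{eq:dec} thus has a quasi-linear implementation whose block length is polynomial in the inverse slack, with one exponent for all networks.

We did not optimize this exponent. The constant $C$ depends on the auxiliary variables and on the links obtained by guessing, and it may be very large. The results therefore bound the gap to a fixed inner bound, which is the gap to capacity only where that bound is tight. Secrecy constraints, continuous alphabets, and the best possible value of $\mu$ are left open.

\end{document}
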